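# How Often Does HotSketch Lose a Hot Feature? Exact Worst-Case Probabilities and Tight Bounds for Random Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

HotSketch, introduced by Zhang et al. for the CAFE embedding framework, hashes features into $w$ buckets and runs Space-Saving with $c$ slots in each. For Zipf scores with parameter $z>1$ and fixed $c$, their main accuracy theorem bounds the probability of losing the feature of rank $k$ by a quantity of order $k/w$. We replace this bound by an identity. Under the worst arrival order, the loss probability equals the probability that an explicit sum of independent variables, the *clipped load*, exceeds $c-1$. For fixed $c\le k$ and $k/w\to0$, it is $(1+o(1))\binom{k-1}{c-1}w^{-(c-1)}$. For growing $c$ we find its exact exponential rate and a sharp threshold at $z/(z-1)$ slots per hot feature. For i.i.d. streams with bounded increments, we determine the long-run loss probability for every score vector, up to a factor polynomial in $c$. For Zipf scores it is $\Theta((k/w)^c)$, so random arrival is worth one extra slot. It follows that no bucket size depending only on $z$ is optimal.

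## 1 Introduction

### 1.1 Background and Motivation

Large recommendation models cannot afford one embedding vector per categorical feature. CAFE [1] gives private vectors only to important ("hot") features, which it tracks in a table called HotSketch. A hot feature that drops out of the table loses its vector. The central question about the sketch is therefore how likely this loss is.

### 1.2 Limitations of Prior Art

Let $a$ be the vector of total scores, and consider a feature whose score exceeds $\gamma\|a\|_1$.

**Distribution-free bound.** Theorem 3.1 of [1] bounds the loss probability by $\frac{1-\gamma}{(c-1)\gamma w}$, which is only inversely proportional to the memory.

**Zipf bound.** Suppose $a_j\propto j^{-z}$ with $z>1$, and let the number of features tend to infinity. The main accuracy result of [1], its Theorem 3.3, says that the feature is held with probability greater than

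$$\sup_{\eta>0}\,3^{-\eta}\left(1-\xi^z\eta^{1-z}\right),\qquad \xi=\frac{((c-1)\gamma)^{-1/z}}{w}.\tag{1}$$

This guarantee never exceeds $e^{-\xi}$. Indeed, the first factor is at most $3^{-\xi}$ when $\eta\ge\xi$, and the second is at most $1-\xi$ when $\eta<\xi$. For the feature of rank $k$ we have $\xi\ge(\zeta(z)/(c-1))^{1/z}\,k/w$. So for fixed $c$, (1) cannot certify a loss below order $k/w$. When $c\to\infty$ with memory $cw$ proportional to $k$, the guarantee tends to zero.

**Single-table analyses.** Sharp conditions are known for one Space-Saving table [4, 5]. They give neither the loss probability of a hashed array nor the fraction of time that a feature is absent when the condition fails.

### 1.3 Our Proposed Analysis

The proof of (1) gives up as soon as one very hot feature shares the target's bucket. But such a feature occupies only one slot, however large its score. We therefore clip each score at the score of the target $i$ and study

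$$S_i=\sum_{j\ne i:\ h(j)=h(i)}\min\{a_j/a_i,\,1\},$$

where $h$ is the hash function. In the worst order, the target is held if $S_i<c-1$ and lost if $S_i>c-1$. In a random stream, the fraction of time it is absent is comparable to $\min\{1,(S_i-c+1)_+\}$. The second statement requires an analysis of the eviction dynamics and is the main technical step.

### 1.4 Main Contribution

- We determine the worst-case loss probability for every score vector, up to the boundary event $S_i=c-1$ (Theorem 3.3). This yields a distribution-free bound that is optimal within a factor $e$ as $w\to\infty$ (Theorem 3.5).
- In the setting of (1), we give the exact loss probability, its leading term for fixed $c$, and its exponent for growing $c$ (Theorem 3.6). No guarantee valid for all arrival orders can be stronger.
- For random streams we prove matching upper and lower bounds for every score vector and every hash function (Theorem 4.1).
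- We show that the bucket size $c=z/(z-1)$ recommended in [1] does not in general minimize the loss. That number is instead the critical memory per hot feature (Section 5).

The SGD convergence theorem of [1] is a separate result, which we do not address.

## 2 Preliminary

### 2.1 HotSketch

The sketch has $w$ buckets with $c\ge2$ slots each. Throughout, $m=c-1$. The hash values $h(j)$ are independent and uniform. A slot holds a feature and a counter, and an empty slot has counter $0$.

An arrival is a pair $(j,\sigma)$ with increment $\sigma>0$. If bucket $h(j)$ holds $j$, the counter of $j$ grows by $\sigma$. Otherwise the arrival is a *miss*: $j$ takes over a slot with the smallest counter, and that counter grows by $\sigma$. Ties are broken by any rule that depends only on the past.

### 2.2 Loss Probability

Fix positive scores $a_1,\dots,a_n$. A *stream for $a$* is a finite sequence of arrivals in which the increments of each $j$ sum to $a_j$. The worst-case loss probability of feature $i$ is

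$$F_i=\sup_{\text{streams for }a}\ \Pr_h[\,i\text{ is not held at the end}\,].$$

The other features in the bucket of $i$ are its *rivals*. Table 1 lists the remaining notation.

**Table 1. Symbols for a target feature $i$.**

| Symbol | Meaning |
|---|---|
| $b_j$ | clipped score $\min\{a_j/a_i,1\}$ |
| $X_j$ | indicator of $h(j)=h(i)$; independent for $j\ne i$, with mean $1/w$ |
| $S_i$ | clipped load $\sum_{j\ne i}b_jX_j$ |
| $\mu$ | $\mathbb E S_i$ |
| $R_i$ | the sum $S_i$ with its $m$ largest terms deleted |
| $Y_i$ | overflow $\min\{1,(S_i-m)_+\}$ |

## 3 Accuracy under Arbitrary Arrival Order

### 3.1 An Exact Criterion

**Rationale:** A feature can be absent only if the smallest counter in its bucket has reached its score. We first bound that counter, and then show that evenly mixed arrivals attain the bound.

Consider one bucket. Let $x_j$ be the score that feature $j$ has received so far, and let $\Delta$ be the smallest counter. Let $v_j$ be the counter of $j$ if $j$ is held, and $\Delta$ otherwise. The next two lemmas allow any $c\ge1$. The first restates the Space-Saving invariants [3] and the residual bound of Berinde et al. [4].

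**Lemma 3.1.** *The values $\Delta$ and $v_j$ never decrease, and an arrival $(j,\sigma)$ raises $v_j$ by exactly $\sigma$. Moreover $v_j\ge\max\{x_j,\Delta\}$ and*

$$c\Delta\le\sum_j\min\{x_j,\Delta\}.\tag{2}$$

*Proof.* Counters only grow, and an evicted feature had counter $\Delta$. Together with the update rule, this gives all claims except (2). The counters sum to $\sum_jx_j$, so

$$\sum_j(x_j-\Delta)_+\le\sum_j(v_j-\Delta)=\sum_jx_j-c\Delta.$$

Rearranging gives (2). ∎

**Lemma 3.2.** *Suppose a bucket receives at most one arrival per step, from a finite set $B$ with $|B|>c$. Suppose $x_j(t)=p_jt+o(t)$ with $p_j>0$ for all $j\in B$. Let $\lambda>0$ be the unique solution of $\sum_{j\in B}\min\{p_j/\lambda,1\}=c$. Then*

$$\Delta(t)=\lambda t+o(t),\qquad v_j(t)=\max\{p_j,\lambda\}\,t+o(t),$$

*with error bounds that do not depend on tie-breaking.*

*Proof.* The sum defining $\lambda$ falls continuously from $|B|$ to $0$, strictly once it is below $|B|$. So $\lambda$ is unique. Dividing (2) by $\Delta(t)$, when this is positive, shows that $\Delta(t)\le\lambda t+o(t)$.

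If $j$ is held at time $t$, let $\tau+1$ be the step of its last insertion. Otherwise let $\tau=t$. In both cases

$$v_j(t)=\Delta(\tau)+x_j(t)-x_j(\tau)\le\max\{p_j,\lambda\}\,t+o(t).$$

Put $D=\sum_j(p_j-\lambda)_+$. The $c$ counters sum to $(c\lambda+D)t+o(t)$. By the last display, any $c-1$ of them sum to at most $((c-1)\lambda+D)t+o(t)$. Hence $\Delta(t)\ge\lambda t-o(t)$. The lower bound on $v_j$ follows from $v_j\ge\max\{x_j,\Delta\}$. ∎

**Theorem 3.3.** *Fix any score vector $a$ and any feature $i$.*

*(a) If $S_i<m$, then $i$ is held at the end of every stream for $a$.*

*(b) There is a single stream for $a$, chosen without knowledge of $h$, that loses $i$ whenever $S_i>m$.*

*Consequently $\Pr[S_i>m]\le F_i\le\Pr[S_i\ge m]$.*

*Proof.* (a) If $i$ is not held at the end, then $a_i\le v_i=\Delta$. Summing over its bucket, (2) gives

$$c\le\sum_j\min\{a_j/\Delta,1\}\le\sum_j\min\{a_j/a_i,1\}=1+S_i.$$

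(b) Send $(i,a_i)$ first. Then send $Q$ rounds, each consisting of $(j,a_j/Q)$ for all $j\ne i$.

Fix a rival set $B'$ with $S_i>m$. Then $|B'|>m$, and the solution $\lambda'$ of $\sum_{j\in B'}\min\{a_j/\lambda',1\}=m$ exceeds $a_i$. Suppose $i$ survives $Q-1$ rounds. During these rounds the other slots behave as an $m$-slot bucket fed by $B'$. Apply Lemma 3.2, measuring scores in units of $1/Q$. All $m$ counters are then at least $\lambda'-o(1)$, which exceeds $a_i$ for large $Q$.

Some rival is not held at this point, so the last round contains a miss in this bucket. The first such miss evicts $i$, which never arrives again. There are finitely many sets $B'$, so one $Q$ works for all of them. ∎

**Discussion:** CAFE periodically multiplies all counters by a decay factor. This amounts to rescaling all earlier increments, so part (a) also applies to the decayed scores.

### 3.2 Distribution-Free Bounds

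The next lemma uses the symmetric-polynomial method of Schmidt, Siegel and Srinivasan [7].

**Lemma 3.4.** *We have $\Pr[S_i\ge m]\le\mu^m/m!$ and $\mathbb E\big[R_i\mathbf 1\{S_i\ge m\}\big]\le\mu^{m+1}/m!$. This also holds for countably many features if $\mu<\infty$.*

*Proof.* Put $y_j=b_jX_j$. Let $P_\ell$ be the sum of $y_{j_1}\cdots y_{j_\ell}$ over ordered tuples of distinct indices other than $i$. By independence, $\mathbb EP_\ell\le\mu^\ell$.

Suppose $S_i\ge m$. After any $t<m$ indices are removed, the remaining $y_j$ sum to at least $m-t$. After any $m$ are removed, they sum to at least $R_i$. Summing over the last index first gives $P_m\ge m!$ and $P_{m+1}\ge m!\,R_i$. Now take expectations. ∎

We also use an inequality of Bentkus [8, Theorem 1.2]. If $V_1,\dots,V_N\in[0,1]$ are independent with total mean $\mu$, then for every integer $m$,

$$\Pr\Big[\sum_jV_j\ge m\Big]\le e\,\Pr[\mathrm{Bin}(N,\mu/N)\ge m].$$

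**Theorem 3.5.** *For every score vector,*

$$F_i\le\min\left\{\frac{\mu}{m},\ \frac{\mu^m}{m!},\ e\Pr[\mathrm{Poisson}(\mu)\ge m]\right\}.$$

*If $a_i\ge\gamma\|a\|_1$, then $\mu\le\mu_0:=\frac{1-\gamma}{\gamma w}$. Conversely, fix $c$ and $\mu_0>0$ and let $w\to\infty$. Then there are vectors with $a_i=\gamma\|a\|_1$ and $F_i\ge\Pr[\mathrm{Poisson}(\mu_0)\ge m]-o(1)$.*

*Proof.* By Theorem 3.3 it suffices to bound $\Pr[S_i\ge m]$. The first bound is Markov's inequality and the second is Lemma 3.4. For the third, pad the sum with zeros in Bentkus's inequality and let $N\to\infty$. The bound on $\mu$ follows from $b_j\le a_j/a_i$.

For the converse, take $a_i=1$ and $N=\lceil\mu_0w\rceil-1$ other features of score $1$. Let $w^2$ further features share the score $\mu_0w-N>0$ equally. With probability $1-o(1)$, one of these small features is a rival. In that case $m$ rivals of score $1$ force $S_i>m$. The number of such rivals is $\mathrm{Bin}(N,1/w)$, which converges to $\mathrm{Poisson}(\mu_0)$. ∎

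### 3.3 Zipf Scores

Let $a_j\propto j^{-z}$ with $z>1$. Let the target have rank $k$, and put $\rho=k/w$. Define

$$S=\sum_{j\ge1,\ j\ne k}\min\{1,(k/j)^z\}\,X_j,$$

$$\psi(\theta)=\int_0^\infty\left(e^{\theta\min\{1,x^{-z}\}}-1\right)dx,\qquad I(\alpha)=\sup_{\theta\ge0}\{\theta-\alpha\psi(\theta)\}.$$

The function $\psi$ is finite, smooth and convex on $\mathbb R$, with $\psi(0)=0$ and $\psi'(0)=z/(z-1)$. Hence $I(\alpha)>0$ exactly when $\alpha<1-1/z$.

**Theorem 3.6.** *As $n\to\infty$, the loss probability $F_k$ converges to*

$$F=\Pr[S>c-1],$$

*and $F_k\le F$ for every $n\ge k$. Moreover:*

*(a) For all $c$, $w$ and $k$,*

$$F\le\min\left\{\frac1{m!}\left(\frac{z\rho}{z-1}\right)^m,\ e^{-mI(\rho/m)}\right\}.$$

*(b) For fixed $c$ and $z$, uniformly in $k\ge c$ as $\rho\to0$,*

$$F=\left(1+O(\sqrt\rho)\right)\binom{k-1}{c-1}w^{-(c-1)}=\Theta(\rho^{c-1}).$$

*(c) Let $m,w\to\infty$ with $\rho/m\to\alpha\in(0,\infty)$. If $\alpha<1-1/z$, then both $F$ and $\Pr[S>c]$ equal $e^{-m(I(\alpha)+o(1))}$. If $\alpha>1-1/z$, then $F\to1$.*

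*Proof.* The clipped load $S_k$ is the partial sum of $S$ over $j\le n$. Almost surely some $j>n$ has $X_j=1$, so $S_k<S$. Theorem 3.3 therefore gives

$$\Pr[S_k>m]\le F_k\le\Pr[S_k\ge m]\le\Pr[S>m].\tag{3}$$

The left side increases to the right side as $n\to\infty$, which proves the identity.

(a) Since $\min\{1,x^{-z}\}$ is nonincreasing, comparing sums with integrals gives $\mathbb ES\le z\rho/(z-1)$. In the same way, for $\theta\ge0$,

$$\ln\mathbb Ee^{\theta S}=\sum_{j\ne k}\ln\left(1+\frac{e^{\theta b_j}-1}{w}\right)\le\rho\,\psi(\theta).\tag{4}$$

The first bound now follows from Lemma 3.4, and the second from Markov's inequality for $e^{\theta S}$.

(b) Let $H\sim\mathrm{Bin}(k-1,1/w)$ count the rivals of rank less than $k$. Since $S>H$ almost surely,

$$F\ge\Pr[H=m]\ge(1-\rho)\binom{k-1}{m}w^{-m}.\tag{5}$$

For $k\ge c$ we have $\binom{k-1}m\ge((k-1)/m)^m\ge(k/c)^m$. So the main term is $\Theta(\rho^m)$.

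For the upper bound put $\varepsilon=\sqrt\rho$. If $S>m$, then either the terms outside the $m$ largest sum to at least $\varepsilon$, or each of the $m$ largest exceeds $1-\varepsilon$. By Lemma 3.4, the first case has probability $O(\rho^{m+1}/\varepsilon)=O(\rho^{m+1/2})$.

The second case has probability at most $\binom Kmw^{-m}$, where $K$ counts the $j\ne k$ with $b_j>1-\varepsilon$. Here $K=k-1+O(\varepsilon k)$. Since $k-m\ge k/c$,

$$\binom Km\Big/\binom{k-1}m\le\left(1+\frac{K-k+1}{k-m}\right)^m=1+O(\varepsilon).$$

(c) Fix any real $\theta$. The numbers $e^{\theta b_j}-1$ are bounded and have a common sign. By monotonicity, their sum is $k\psi(\theta)+O(1)$. The equality in (4) thus gives $m^{-1}\ln\mathbb Ee^{\theta S}\to\alpha\psi(\theta)$.

This limit is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem [9, Theorem 2.3.6], $S/m$ then satisfies the large deviation principle with speed $m$ and rate

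$$I^*(x)=\sup_{\theta\in\mathbb R}\{\theta x-\alpha\psi(\theta)\}.$$

For $x>\alpha z/(z-1)$ the supremum may be restricted to $\theta\ge0$. It is finite because $\psi(\theta)\ge e^\theta-1$ there. Being convex, $I^*$ is continuous on this range.

If $\alpha<1-1/z$, the range contains $1$, and $I^*(1)=I(\alpha)$. For every $x>1$, the large deviation lower bound gives $\liminf m^{-1}\ln\Pr[S>c]\ge-I^*(x)$. Let $x\downarrow1$, and combine with $\Pr[S>c]\le F$ and (a).

If $\alpha>1-1/z$, then $\mathbb ES/m\to\alpha z/(z-1)>1$ while $\operatorname{Var}S\le\mathbb ES$. Chebyshev's inequality gives $F\to1$. ∎

**Discussion:** In the limit $n\to\infty$, a feature with score above $\gamma\|a\|_1$ has rank $k<(\gamma\zeta(z))^{-1/z}$. For fixed $c$ and $z$, part (a) thus gives a loss of $O(\xi^{c-1})$, where (1) allows at least $1-e^{-\xi}$. In the regime of (c) with $\alpha<1-1/z$, the guarantee (1) tends to $0$, while the true retention probability tends to $1$ exponentially fast.

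**Numerical analysis:** Take $w=10^4$ and $c=4$, as in the simulation of [1], with $z=1.1$ and $k=100$. Then $\xi>0.031$, so (1) cannot certify a loss below $3\%$. Expanding the exponential gives

$$\psi(\theta)=\sum_{\ell\ge1}\frac{\ell z}{\ell z-1}\,\frac{\theta^\ell}{\ell!},$$

and hence $\psi(5.5)<361$. Part (a) and (5) then place the true value between $1.5\times10^{-7}$ and $2.6\times10^{-6}$.

## 4 Accuracy on Random Streams

**Rationale:** The stream of Theorem 3.3(b) never lets the target return. In a random stream it does return, and the question becomes how much of the time it is absent. We compare its misses with the amount by which $v_i$ overestimates its score, whose growth rate is known from Lemma 3.2.

Let the arrivals $(j_t,\sigma_t)$ be i.i.d. and independent of $h$, with $1\le\sigma_t\le W$ for an integer $W$. The increment may depend on the feature, and $W=1$ is frequency counting. Define

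$$\nu_j=\Pr[j_t=j]>0,\qquad a_j=\mathbb E\big[\sigma_t\mathbf 1\{j_t=j\}\big],$$

so that $a_j/W\le\nu_j\le a_j$. For a fixed hash function, let

$$\pi_i(T)=\frac1T\sum_{t=0}^{T-1}\Pr[\,i\text{ is not held after }t\text{ arrivals}\,].$$

**Theorem 4.1.** *Let $C=18W^3c^{W^2+W+1}$, so that $C=18c^3$ for unit increments. For every arrival distribution as above on finitely many features, and every hash function,*

$$\frac{Y_i}{Wc(c+1)}\le\liminf_{T\to\infty}\pi_i(T)\le\limsup_{T\to\infty}\pi_i(T)\le C\,Y_i.$$

*In addition, $\limsup_T\pi_i(T)\le2W^2R_i\,\mathbf 1\{S_i\ge m\}$.*

*Proof.* Let $B$ be the set of features in the bucket of $i$, and write $p=a_i$. If $|B|\le c$, nothing is ever evicted. If $S_i<m$, the strong law of large numbers and Theorem 3.3(a) show that almost surely $i$ is held at all large times. In both cases $Y_i=0$ and $\pi_i(T)\to0$.

Assume now that $|B|>c$ and $S_i\ge m$. Lemma 3.2 applies almost surely with $p_j=a_j$, and $\lambda\ge p$. Its defining equation reads

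$$c\lambda/p=1+\sum_{j\in B\setminus\{i\}}\min\{a_j/p,\ \lambda/p\}.$$

The sum lies between $S_i$ and $S_i\lambda/p$. With $x=S_i-m$, this gives $x/(c+x)\le1-p/\lambda\le x$. Hence

$$\frac{Y_i}{c+1}\le1-\frac p\lambda\le Y_i.\tag{6}$$

Let $N(T)$ count the misses of $i$ among the first $T$ arrivals. Each arrival is independent of the past, so $\mathbb EN(T)=\nu_iT\pi_i(T)$.

Put $L(t)=v_i(t)-x_i(t)$, which is nondecreasing, and $q(t)=v_i(t)-\Delta(t)\ge0$. Write $\ell_T=\mathbb EL(T)+1$. By Lemma 3.2 and bounded convergence, $\ell_T/T\to\lambda-p$.

*Step 1: the lower bound.* If an arrival increases $L$, then $i$ is not held just after it. The increase equals that of $\Delta$, so it is at most $W$.

Call $j\in B$ *light* if $a_j\le\lambda$. In particular, $i$ is light. Every other $j\in B$ has $v_j-\Delta\to\infty$, so only finitely many of its arrivals change $\Delta$. Hence the expected number of light arrivals up to time $T$ that leave $i$ absent is at least $(\lambda-p)T/W-o(T)$.

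The light features have total arrival probability at most $\sum_{j\in B}\min\{a_j,\lambda\}=c\lambda$. So after each such arrival, the next light arrival is $i$ with probability at least $\nu_i/(c\lambda)$, and it is then a miss. These misses are distinct, and at most one occurs after time $T$. Therefore

$$\liminf_T\pi_i(T)\ge\frac{\lambda-p}{Wc\lambda},$$

and (6) gives the claim.

*Step 2: the target is seldom close to the minimum.* We use the following observation.

$$\text{If $c$ features of $B$ have }v_j\ge y,\text{ then }\Delta\ge y.\tag{7}$$

Indeed, either they fill the bucket, or one of them is not held and has $v_j=\Delta$.

Let $r_t$ be the total score of the rivals other than the $t$ largest, and put $r=r_m>0$. Since $S_i\ge m$, we have $r_t\ge(m-t)p$. Put $A=c^W$. Starting at any time, $m$ distinct rivals arrive before $i$ with probability at least

$$\prod_{t=0}^{m-1}\frac{r_t/W}{r_t/W+\nu_i}\ge\prod_{u=1}^m\frac u{u+W}\ge\prod_{u=1}^m\Big(\frac u{u+1}\Big)^W=\frac1A.$$

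Call this a *sweep*. Likewise, $c$ distinct rivals arrive before $i$ with probability at least $A^{-1}r/(r+W\nu_i)$.

Suppose that at some time $v_i=v$ and $q\le s$, for an integer $s\ge0$. By (7), a sweep that starts at minimum $\Delta'$ ends with $\Delta\ge\min\{\Delta'+1,v\}$. So $s$ consecutive sweeps give $\Delta\ge v$. A further $c$ distinct rivals then give $v_i\ge\Delta\ge v+1$. Thus $L$ grows by at least $1$ before the next arrival of $i$, with conditional probability at least

$$A^{-s-1}\frac r{r+W\nu_i}.\tag{8}$$

Let $Z_s=\sum_{t<T}\Pr[q(t)\le s]$. The arrivals of $i$ cut time into gaps. Call a gap *low* if it contains a time $t<T$ with $q(t)\le s$. Each arrival of $i$ up to time $T$ that finds $q\le s$ ends a different low gap. So the expected number of low gaps is at least $\nu_iZ_s$.

Apply (8) at the first such time in each low gap, which is a stopping time. At most one low gap extends beyond $T$, so $\nu_iZ_s$ times the quantity (8) is at most $\ell_T$. Since $\nu_i\ge p/W$,

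$$Z_s\le WA^{s+1}\left(\frac1p+\frac1r\right)\ell_T.\tag{9}$$

An absent target has $q=0$, so $T\pi_i(T)\le Z_0$. This suffices unless $r$ is much smaller than $p$. The next two steps handle that case.

*Step 3: misses occur in bursts.* Call $i$ and its $m$ largest rivals *major*, and the other rivals *minor*. The minor features have total score $r$, and hence total arrival probability $\nu_*\in[r/W,r]$.

Let $U(t)$ be the largest counter that any minor feature has had up to time $t$, initially $-\infty$. A *burst* is a maximal run of times with $\Delta\le U$. Except for its first arrival, $i$ can miss only when the bucket is full and therefore holds a minor feature. So all these misses occur during bursts.

A burst opens with a minor arrival. Let $\Delta_0$ and $q_0$ be the values of $\Delta$ and $q$ just before it. Let $J\ge1$ be the number of minor arrivals in the burst. The first of them leaves $U\le\Delta_0+W$, and each later one raises $U$ by at most $W$. Every miss of $i$ during the burst therefore finds

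$$\Delta_0+q_0\le v_i=\Delta\le\Delta_0+WJ.$$

Each miss raises $v_i$ by at least $1$. So the number of misses of $i$ in the burst is at most

$$\#\{s\in\mathbb Z:\ q_0\le s\le WJ\}\le2WJ.\tag{10}$$

The same bound holds for a burst cut off at time $T$. Hence $\mathbb EN(T)\le1+2WrT$, and $\limsup\pi_i(T)\le2W^2r/p$. Either $R_i=r/p$, or some minor score is clipped and $R_i\ge1$. This proves the last assertion of the theorem.

*Step 4: bursts are short.* Divide the arrivals after the opening of a burst into consecutive trials. A trial *fails* at a minor arrival, and *succeeds* once every major feature has arrived $W+1$ times, whichever comes first. The trials are i.i.d. and independent of the past.

Every major $j$ has $a_j+r\ge p$, because $r_{m-1}\ge p$. Hence $\nu_j+\nu_*\ge p/W$, and a trial fails with probability at most

$$\sum_{j\text{ major}}(W+1)\frac{\nu_*}{\nu_*+\nu_j}\le\varepsilon:=\frac{2cW^2r}{p}.$$

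By (7), each success raises $\Delta$ by at least $W+1$. Suppose the burst is still running just before the $u$-th failure, after $g$ successes. Then $0\le U-\Delta\le uW-g(W+1)$, so $g<u$. Thus $J\ge u+1$ forces $u$ failures among the first $2u-1$ trials. Given the history up to the opening, this has probability at most $(4\varepsilon)^u$.

A burst with $q_0\le s$ opens at step $t+1$ with probability at most $r\Pr[q(t)\le s]$. In (10), group the integers $s\ge0$ by $u=\max\{1,\lceil s/W\rceil\}$. Each group has at most $2W$ members, all at most $uW$, and it contributes only if $J\ge u$. Therefore

$$\mathbb EN(T)\le1+2Wr\sum_{u\ge1}Z_{uW}\,(4\varepsilon)^{u-1}.\tag{11}$$

*Step 5: combining the estimates.* Suppose first that $8\varepsilon A^W\le1$. Then $r\le p$, and (9) and (11) give $\mathbb EN(T)\le1+8W^2A^{W+1}\ell_T$. Also $T\pi_i(T)\le(W/p)\,\mathbb EN(T)$.

Otherwise $p/r<16cW^2A^W$, and (9) gives $T\pi_i(T)\le Z_0\le17cW^3A^{W+1}\ell_T/p$.

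Put $K=17cW^3A^{W+1}$ and $y=\lambda/p\ge1$. In both cases

$$\limsup_T\pi_i(T)\le\min\{1,K(y-1)\}\le(K+1)(1-1/y).$$

The last inequality follows by treating $y\le1+1/K$ and $y>1+1/K$ separately. Since $K+1\le C$, (6) completes the proof. ∎

We now average over the hash function. A bound on $G_i$ below means a bound on both the lower and the upper limit of $\mathbb E_h\pi_i(T)$ as $T\to\infty$.

**Corollary 4.2.** *For every arrival distribution as above,*

$$\frac1{Wc(c+1)}\int_{c-1}^c\Pr[S_i>t]\,dt\ \le\ G_i\ \le\ C\int_{c-1}^c\Pr[S_i>t]\,dt,$$

*and $G_i\le2W^2\mu^c/(c-1)!$. For Zipf scores with $z>1$ and $W$ fixed:*

*(a) If $c$ is fixed, $n\ge k>c$ and $\rho\le1/2$, then $G_k=\Theta(\rho^c)$.*

*(b) In the regime of Theorem 3.6(c) with $\alpha<1-1/z$, and with $n\to\infty$ first, $G_k=e^{-m(I(\alpha)+o(1))}$.*

*Proof.* There are finitely many hash functions, and the integral equals $\mathbb EY_i$. So the general bounds follow from Theorem 4.1 and Lemma 3.4.

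For (a), the upper bound uses $\mu\le z\rho/(z-1)$. For the lower bound, with $H$ as in (5),

$$\mathbb EY_k\ge\Pr[H=c]\ge\tfrac12\binom{k-1}{c}w^{-c}\ge\tfrac12\Big(\frac{\rho}{c+1}\Big)^c.$$

For (b), Theorem 4.1 gives

$$\frac{\Pr[S_k>c]}{Wc(c+1)}\le G_k\le\Pr[S_k\ge m].$$

Let $n\to\infty$, and apply (3) and Theorem 3.6(c). ∎

**Discussion:** For fixed $c$, random arrival improves the loss from $\Theta(\rho^{c-1})$ to $\Theta(\rho^c)$. No replacement rule using the same buckets can improve this order on average over the top $k$ features. A bucket that receives more than $c$ of them must omit at least a $1/(c+1)$ fraction, so the average loss is at least $\Pr[H\ge c]/(c+1)=\Omega(\rho^c)$.

## 5 Choice of Parameters

Corollary 3.5 of [1] optimizes (1) under a budget of $M=cw$ slots and recommends $c=z/(z-1)$. The true loss behaves differently. Both corollaries below concern Zipf scores with $z>1$.

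**Corollary 5.1.** *Fix $2\le c<c'$, and compare two sketches with $M$ slots each and bucket sizes $c$ and $c'$. If $k>c'$ and $M/k\to\infty$, the loss with size $c'$ is $\Theta((k/M)^{c'-c})$ times the loss with size $c$. This holds for $F$, and also for $G_k$ with $W$ fixed. In particular, no bucket size depending only on $z$ is optimal.*

*Proof.* Substitute $\rho=ck/M$ and $\rho=c'k/M$ in Theorem 3.6(b) and Corollary 4.2(a). ∎

**Corollary 5.2.** *Let $0<\varepsilon,\delta<1$, and suppose*

$$(c-1)w\ge(1+\varepsilon)\frac z{z-1}\,k,\qquad c-1\ge\frac8{\varepsilon^2}\ln\frac k\delta.$$

*Then, with probability at least $1-\delta$ over $h$, all top $k$ features are held at the end of every stream for $a$. The constant $z/(z-1)$ cannot be lowered.*

*Proof.* Convexity gives $\psi(\theta)\le\frac z{z-1}(e^\theta-1)$. Taking $\theta=\ln(1+\varepsilon)$, for every rank $i\le k$ we obtain

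$$I\Big(\frac{i}{mw}\Big)\ge\ln(1+\varepsilon)-\frac{\varepsilon}{1+\varepsilon}\ge\frac{\varepsilon^2}8.$$

By (3) and Theorem 3.6(a), $\Pr[S_i\ge m]\le\delta/k$. A union bound and Theorem 3.3(a) prove the first claim. A smaller constant, with $\varepsilon$ small, would permit $m,w\to\infty$ with $\alpha>1-1/z$. There $F\to1$ by Theorem 3.6(c). ∎

**Discussion:** With more than $z/(z-1)$ slots per hot feature, large buckets drive the worst-case loss of the rank-$k$ feature to zero. With fewer, they drive it to one. These statements concern whether a feature is held. They do not account for insertion time, or for the ranking of the held features.

## 6 Related Work

**Space-Saving:** The algorithm and its invariants are due to Metwally, Agrawal and El Abbadi [3]. Theorem 3.3(a) is the residual bound of Berinde et al. [4], applied to one bucket. For one table with i.i.d. unit arrivals, Ben Basat et al. [5, Theorem A.1] give a necessary and sufficient condition for identifying the top $k$ items. It corresponds to the threshold $a_i>\lambda$ here. Theorem 4.1 quantifies the absence on the other side of that threshold, and it allows weights. The differences $v_j-\Delta$ that we track are, for unit increments, the Misra–Gries counters in the correspondence of Agarwal et al. [12].

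**Bucketed sketches:** Cafaro et al. [10] place two Space-Saving counters in each cell of a sketch and use Markov's inequality, as [1] does. Ngo and Papatriantafilou [11] give probabilistic guarantees for a cuckoo-based design. Closest in spirit to Section 4 is the work of Ben Mazziane, Kumar and Marfoq [6] on Elastic Sketch with i.i.d. arrivals. They show that each bucket either settles on one item or switches forever. Their buckets hold one item each and use a different eviction rule.

CAFE also has a journal extension [2], whose text we were unable to consult. Since Theorem 3.6 is an identity, no bound for this insertion rule that holds for all arrival orders can improve on it.

## 7 Conclusion

The clipped load determines how often HotSketch loses a feature. Its tail at $c-1$ gives the worst-case loss, exactly so in the Zipf setting of [1]. Its tail averaged over $[c-1,c]$ gives the loss on random streams, up to a factor depending only on $c$ and $W$. For Zipf scores and fixed $c$, these losses have orders $(k/w)^{c-1}$ and $(k/w)^c$, against the earlier bound of order $k/w$. We have not optimized the constant in Theorem 4.1, and we leave open whether it can be made independent of $c$.
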